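# Slow links as outliers: Robust range-based network localization under arbitrary asynchrony

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deployed sensor network suffers from late and lost messages and from dead nodes, as well as from corrupted ranges. Soares and Gomes handled corrupted ranges with a convex Huber cost. They proved that an asynchronous method minimizes it almost surely, provided that sensors wake up independently at random and every broadcast arrives at once. We remove these hypotheses. In our method a sensor never waits and has no clock and no delay bound. Each link exerts a dry friction on it, proportional to the distance travelled since its last handshake on that link and capped in proportion to the Huber radius. For every pattern of wake-ups, delays, losses and crashes, the optimality gap at time $T$ is bounded by a sum of local terms. A link of mean age $\tau$ and Huber radius $R$ contributes $O(\min\{D^2\tau/T,\,RD\})$, where $D$ is the size of the deployment region. A dead link therefore costs about as much as one outlier. We prove that no algorithm can improve either term by more than a constant factor. We deduce sure convergence under total asynchrony, an explicit iteration bound with exponential tails in the random model, and a schedule-independent linear rate for almost all range data.

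**Index terms:** Distributed algorithms, total asynchrony, Huber function, convex relaxations, age of information, network localization.

## I. Introduction

A robust estimator limits the damage that one bad measurement can do. The algorithm that computes it usually has no similar protection against one bad link. A slow link can dictate the step size or the pace of the whole network, and stale positions can prevent convergence. We show that the bounded influence of the Huber loss extends to timing faults, so that each link is charged only for its own slowness.

### A. The problem

The sensors $\mathcal V=\{1,\dots,n\}$ have unknown positions $x_i\in\mathbb R^p$. Two sensors joined by a link $i\sim j\in\mathcal E$ share a range measurement and can exchange messages. We write $N_i$ for the set of neighbors of $i$. Sensor $i$ also measures its range to anchors $a_l$, $l\in\mathcal A_i$, at known positions.

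Let $\mathcal M$ be the set of measurements of both kinds. Each $e\in\mathcal M$ has a measured range $d_e\ge0$ and a Huber radius $R_e>0$. The sensors must minimize a robust convex cost while an adversary decides when they wake up and which messages arrive.

### B. Related work

Yousefi et al. [3] and Soares and Gomes [1], [2] proposed the convex Huber cost, whose quadratic counterpart is studied in [4]. In the asynchronous method of [1], a randomly chosen sensor minimizes its local cost and all its neighbors learn the result immediately. Theorem 3 of [1] gives almost sure convergence to the solution set. Theorem 4 bounds the expected number of iterations through an unspecified constant $b_\epsilon$.

For this random model, coordinate descent theory gives an expected gap of order $1/t$ [5]. Accelerated variants reach $1/t^2$ when the activation probabilities are known and a common counter or clock is available [6], [7]. These results assume current information.

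Convergence under arbitrary delays, called total asynchrony, classically rests on monotonicity or on contraction in a maximum norm [8], [9]. For gradient methods this amounts to diagonal dominance, which the Huber cost lacks. The usual alternative is to bound the delays and reduce the step size accordingly [9], [10]. Work on localization from relative positions [11] and on multi-robot estimation [12] also assumes bounded delays. Unbounded delays can be handled by step sizes that depend on their distribution, or on delays measured with a global iteration counter [13], [14]. Even et al. [15] obtain decentralized rates governed by local delays, under Poisson activations and known delay bounds.

More is known when there is a central server. Mishchenko et al. [16] allow arbitrary delays and measure progress in epochs. Cohen et al. [17] obtain a rate in terms of the average delay by discarding a gradient once the iterate has moved too far. Their use of distance to measure staleness is the closest precedent for our friction rule.

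Finally, a synchronizer [18] can run an accelerated synchronous method over an asynchronous network. The network then follows its slowest link, and a single crash eventually stops it. We know of no earlier decentralized method for this cost that converges under total asynchrony without waiting.

We borrow several ingredients. Dry friction appears in optimization in [19], our handshake is the alternating protocol of [20] with integer tags, and mean age comes from [21]. Lyapunov functions that remember recent steps are standard in asynchronous analysis [13]. The error bound behind our linear rate follows the pattern of [22], and lower bounds from the propagation of information along a path appear in [24].

### C. Contributions

1. We give an asynchronous method with a closed-form update and no network-wide parameter (Section III).
2. We bound its optimality gap on every schedule in terms of the mean ages of the sensors and links (Section IV-A).
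3. We deduce the conclusions of [1, Theorems 3 and 4] under weaker hypotheses and with explicit constants, and a linear rate for almost all data (Section IV-B).
4. We prove a lower bound, valid for all algorithms, that matches both terms of the upper bound (Section IV-C).

## II. Discrepancy measure and convex underestimator

The Huber loss is $h_R(s)=s^2$ for $|s|\le R$ and $h_R(s)=2R|s|-R^2$ otherwise. For $e\in\mathcal M$, let $u_e(x)$ be $x_i-x_j$ or $x_i-a_l$, according to the kind of measurement. The convex underestimator of [1] is

$$
f(x)=\sum_{e\in\mathcal M}\varphi_e(u_e(x)),\qquad \varphi_e(u)=\tfrac12h_{R_e}\big((\|u\|-d_e)_+\big). \tag{1}
$$

We denote its minimum by $f^\star$ and its set of minimizers by $\mathcal X^\star$.

Let $\mathrm P_r$ be the projection onto the ball of radius $r$ about the origin. The results of [1] are stated for a lifted cost $F(z)$, with one auxiliary vector per measurement. Setting that vector to $\mathrm P_{d_e}(u_e(x))$ defines a Lipschitz map $x\mapsto z(x)$ with $F(z(x))=f(x)$, and the two optimal values agree. Our convergence statements therefore transfer to $z$ and $F$.

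Let $\Omega$ be the convex hull of the anchors and the initial estimates $x_i^0$. Throughout, $D$ is an upper bound on the diameter of $\Omega$ and on all radii $R_e$. The sensors need not know it. Projecting every position onto $\Omega$ increases no distance in (1), so $f$ has a minimizer in $\Omega^n$. Convexity then gives

$$
f(x)-f^\star\le D\sum_i\|\nabla_if(x)\|,\qquad x\in\Omega^n. \tag{2}
$$

## III. Distributed and robust sensor network localization

### A. Gradient and Lipschitz constants

Each term of (1) has gradient

$$
\nabla\varphi_e(u)=\mathrm P_{R_e}\big(u-\mathrm P_{d_e}(u)\big). \tag{3}
$$

This map is odd and 1-Lipschitz, and its norm is at most $R_e$. Its value is $\omega u$ for some $\omega\in[0,1]$.

Let $k_i\ge1$ be the number of measurements involving sensor $i$, and let $R_i$ be the sum of their radii. Then $\nabla_if$ is $k_i$-Lipschitz in $x_i$, and $\|\nabla_if\|\le R_i$.

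### B. Time model

A sensor computes and broadcasts only when it wakes up. On each link, its message may be lost, duplicated, or delivered after any delay and in any order. A *schedule* lists all wake-ups and deliveries. Events take place at distinct positive times, with finitely many in any bounded interval, and state variables are right-continuous in time. A crashed sensor is one that stops waking up.

The method of [1] fails in this model. Take two sensors at distinct points, joined by a link of range zero, and an anchor whose range is large enough to be inactive. Each sensor jumps to the last known position of the other. If their messages cross in transit, they swap places forever.

A small fixed gradient step does not help. With longer delays, each sensor comes arbitrarily close to the old position of the other, and the separation after successive swaps can be kept away from zero. This is the classical failure of asynchronous agreement [9].

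### C. Asynchronous algorithm

For each neighbor $j$, sensor $i$ keeps a copy $\hat x_{ij}$ of $x_j$, an integer tag $\kappa_{ij}$ and an odometer $m_{ij}$. It also stores one message from $j$: the last to arrive among those with the highest tag.

> **Algorithm 1: Asynchronous method with friction**
>
> *Initialization.* Choose any $x_i=x_i^0$. Set $\hat x_{ij}=x_i^0$ and $m_{ij}=2R_{ij}$. On each link, one end starts with tag $0$ and the other with tag $-1$.
>
> *When sensor $i$ wakes up:*
>
> 1. For each $j\in N_i$ with a stored message, set $\hat x_{ij}$ to the position in that message. If its tag exceeds $\kappa_{ij}$, perform a **handshake**: $\kappa_{ij}\leftarrow\kappa_{ij}+2$ and $m_{ij}\leftarrow0$.
> 2. Compute the gradient estimate and the friction,
> $$g=\sum_{j\in N_i}\nabla\varphi_{ij}(x_i-\hat x_{ij})+\sum_{l\in\mathcal A_i}\nabla\varphi_{il}(x_i-a_l),\qquad \sigma=3\sum_{j\in N_i}m_{ij}.$$
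> 3. Set $x_i\leftarrow x_i-\dfrac{g-\mathrm P_\sigma(g)}{4k_i}$, and let $\delta_i$ be the length of this step.
> 4. Set $m_{ij}\leftarrow\min\{m_{ij}+\delta_i,\,2R_{ij}\}$ for all $j\in N_i$.
> 5. Broadcast $x_i$ and the tags $\kappa_{ij}$, $j\in N_i$. Each neighbor reads the tag of its own link.

A sensor moves only when its gradient estimate exceeds the friction. Moving while a link is silent raises the friction, which pays for the errors caused by stale information. The cap in step 4 limits the effect of a link that stays silent.

By (3), the new $x_i$ is a convex combination of the old one, the copies and the anchors. All estimates therefore remain in $\Omega$.

## IV. Convergence analysis

A *component* $c\in\mathcal V\cup\mathcal E$ is a sensor or a link. We set $k_c=1$ for a link, so that $k_c$ and $R_c$ are defined for every component. A sensor is *refreshed* when it wakes up, and a link is refreshed when either end performs a handshake. Refresh times depend on the schedule but not on the measurements.

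Fix a window $[t_0,t_0+T]$. The refreshes of $c$ cut it into intervals $I$, and the *mean age* of $c$ is

$$
\tau_c=\frac1{2T}\sum_I|I|^2 .
$$

This is the average over the window of the time since the last refresh, with $t_0$ counted as a refresh.

### A. Error bound for arbitrary schedules

**Theorem 1 (Main bound).** *Let $C=192^2$. For every network, data set, initial point, schedule and window $[t_0,t_0+T]$, Algorithm 1 satisfies*

$$
f(x(t))-f^\star\le C\,\Phi,\qquad \Phi=\sum_{c\in\mathcal V\cup\mathcal E}\min\Big\{k_cD^2\,\frac{\tau_c}{T},\;R_cD\Big\}, \tag{4}
$$

*at all times $t\ge t_0+T$.*

The largest delay does not appear in (4), and the bound remains informative when some components have stopped for good. This theorem and Theorems 3–5 are proved in Appendix A.

### B. Convergence and number of iterations

Exact convergence needs only the following condition.

**Assumption 2.** *Every sensor wakes up infinitely often, and every link delivers infinitely many distinct messages in each direction.*

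A *sweep* is a time interval $(s,s']$ in which every component is refreshed. It may contain any number of events.

**Theorem 3 (Sure convergence).** *If $(0,t]$ can be divided into $\nu$ sweeps, then*

$$
f(x(t))-f^\star\le\frac{3C|\mathcal M|D^2}{\nu}.
$$

*On every schedule satisfying Assumption 2, $f(x(t))\to f^\star$ and $\operatorname{dist}(x(t),\mathcal X^\star)\to0$.*

In the *random model*, one sensor wakes up at each time $1,2,\dots$. It is sensor $i$ with probability $P_i>0$, independently over time. Each message reaches each neighbor before the next wake-up with probability $q>0$, independently, and is lost otherwise. The model of [1] is the case $q=1$. Let $K_\epsilon$ be the first time from which the gap stays at most $\epsilon$.

**Theorem 4 (Number of iterations).** *In the random model, let*

$$
T_\epsilon=\Big\lceil\frac{6CD^2}{q\,\epsilon}\sum_i\frac{k_i}{P_i}\Big\rceil .
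$$

*Then $\mathbb P(K_\epsilon>lT_\epsilon)\le2^{-l}$ for every integer $l\ge0$, and $\mathbb E[K_\epsilon]\le2T_\epsilon$.*

The next result applies with probability one whenever the noisy ranges have a joint density, whatever the law of the outliers.

**Theorem 5 (Linear rate).** *Fix the graph, the anchors and the radii. For Lebesgue-almost every range vector $d$ and every initial point, there are $C_1>0$ and $\vartheta\in(0,1)$, independent of the schedule, such that*

$$
f(x(t))-f^\star+\operatorname{dist}(x(t),\mathcal X^\star)^2\le C_1\vartheta^\nu
$$

*whenever $(0,t]$ can be divided into $\nu$ sweeps. For such data, $\mathbb E[K_\epsilon]=O(\log(1/\epsilon))$ in the random model.*

### C. Optimality of the bound

Consider any algorithm, possibly randomized, in the time model of Section III-B. Its sensors may know the graph, the anchors, the time and the entire schedule. They may use unlimited memory, computation and message length. The only restriction is that a measured range is initially known just to the sensors involved in it.

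**Theorem 6 (Lower bound).** *Let $0<R\le D/4$. Let $N\ge D/R$ and $n_1,n_2\ge0$ be integers with $n_1+n_2\ge1$. There are a connected network with all radii equal to $R$, two range vectors, and a schedule on $[0,1]$ with the following properties. Among the links, $n_1N$ have mean age at most $1/N^2$ and $n_2$ deliver nothing. Every algorithm satisfies, for one of the two range vectors,*

$$
\mathbb E\big[f(x(1))-f^\star\big]\ \ge\ n_1N\,\frac{D^2}{10N^2}+n_2\,\frac{RD}{4}\ \ge\ \frac{\Phi}{6}.
$$

The proof is in Appendix B. Taking $n_2=0$ or $n_1=0$ shows that each term of the minimum in (4) is needed. In particular, no algorithm can replace $\tau_c/T$ by a higher power of it. Acceleration requires more regularity of the schedule than small mean ages.

## V. Discussion and conclusions

The convergence guarantee of [1] can be obtained without independent activations, prompt delivery or reliable links. The price is one tag per neighbor in each broadcast and one odometer at each end of a link. In return, the inner minimization of [1] is replaced by a closed-form step, and the error on every schedule obeys a bound that is optimal in the worst case.

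The result has limits. The constant $C$ is large and has not been optimized, and we report no simulations. The lower bound covers dead links and links with $\tau_c/T$ of order $(R/D)^2$ or less, but not the ages in between. On regular schedules without faults, accelerated methods have a better worst-case rate than Theorems 3 and 4. Sensors that forge messages are outside the model.

## Appendix A: Proofs of Theorems 1, 3, 4 and 5

### A. Definitions

The two tags of a link always differ by one. Call the end with the higher tag the *leader* and the other end the *follower*. Only the follower can perform a handshake, and it then becomes the leader.

We attach three *registers* to each link $e$:

- $\gamma$ is the leader's odometer;
- $\beta$ is the follower's odometer;
- $\alpha$ is the value of the leader's odometer just before its last reset.

All three start at $2R_e$. A handshake acts by $(\alpha,\beta,\gamma)\mapsto(\beta,\gamma,0)$. We view it as retiring the first register, shifting the other two and creating a new one. A link register thus lives for at most three consecutive intervals between handshakes.

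Each sensor has one register, its latest step length $\delta_i$, which is retired and replaced at every wake-up. Before the first wake-up we set $\delta_i=R_i/(4k_i)$. Since $\|g\|\le R_i$, we always have $\delta_i\le R_i/(4k_i)$.

We write $m_r$ for the value of register $r$, and $k_r$ for the weight $k_c$ of its component. During the life of a register its value never decreases and never exceeds $2D$. Unless stated otherwise, $\sum_r$ runs over the registers currently alive.

The Lyapunov function is

$$
V=f(x)-f^\star+\sum_i\frac{k_i}2\delta_i^2+\sum_{e\in\mathcal E}Q(\alpha_e,\beta_e,\gamma_e),
$$

where

$$
Q(\alpha,\beta,\gamma)=\alpha^2+\tfrac32(\beta^2+\gamma^2)-\beta(\alpha+\gamma).
$$

We also have $Q=\frac12\alpha^2+\frac12\beta^2+\gamma^2+\frac12(\alpha-\beta)^2+\frac12(\beta-\gamma)^2$. The two expressions give

$$
\frac12\sum_rk_rm_r^2\ \le\ V-\big(f(x)-f^\star\big)\ \le\ \frac32\sum_rk_rm_r^2. \tag{5}
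$$

Finally, let $\eta_{ij}=\min\{\|x_j-\hat x_{ij}\|,\,2R_{ij}\}$. By (3), using $\hat x_{ij}$ in place of $x_j$ changes the gradient of that term by at most $\eta_{ij}$.

### B. Auxiliary lemmas

**Lemma 7 (Stale copies).** *On a link $i\sim j$, we have $\eta_{ij}\le\beta$ if $i$ is the leader, and $\eta_{ij}\le\alpha+\gamma$ if $i$ is the follower. This holds between wake-ups and also immediately after step 1.*

*Proof.* Suppose first that $i$ has performed no handshake on this link, so that $j$ has performed at most one. If $i$ leads, then $\beta=2R_{ij}$. If $i$ follows, then $\alpha=2R_{ij}$. The claim holds in both cases.

Otherwise $\hat x_{ij}$ came in a message with tag $\kappa_{ij}-1$. This is the current tag of $j$ if $i$ leads, and the previous tag of $j$ if $i$ follows. The odometer of $j$ is at least the minimum of $2R_{ij}$ and the path length that $j$ has travelled under the corresponding tag. So the displacement of $j$ since it sent the message, capped at $2R_{ij}$, is at most $\beta$ in the first case and at most $\alpha+\gamma$ in the second. ∎

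**Lemma 8 (Dissipation).** *The function $V$ changes only at wake-ups. At each wake-up it decreases by at least the sum of $\frac12k_rm_r^2$ over the registers retired.*

*Proof.* Let sensor $i$ wake up. Each handshake in step 1 lowers $V$ by

$$
Q(\alpha,\beta,\gamma)-Q(\beta,\gamma,0)=\tfrac12\alpha^2+\tfrac12(\alpha-\beta)^2\ge\tfrac12\alpha^2,
$$

as required.

Now start from the state after step 1. Let $\Delta$ be the displacement in step 3, and put $\delta=\|\Delta\|$. Either $\delta=0$, or $\Delta$ is opposite to $g$ and $\|g\|=\sigma+4k_i\delta$. In both cases $\langle g,\Delta\rangle=-\sigma\delta-4k_i\delta^2$. Since $\|\nabla_if-g\|\le\sum_j\eta_{ij}$, the change in $f$ is at most

$$
-\sigma\delta-4k_i\delta^2+\frac{k_i}2\delta^2+\delta\sum_{j\in N_i}\eta_{ij}. \tag{6}
$$

Fix a neighbor $j$. Step 4 raises $m=m_{ij}$ to $m^+=m+\zeta$, where $0\le\zeta\le\delta$. In the product $\beta(\alpha+\gamma)$, the coefficient of this odometer is $\beta$ if $i$ leads and $\alpha+\gamma$ if $i$ follows. By Lemma 7 it is at least $\eta_{ij}$. The change $\Delta Q$ on this link therefore satisfies

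$$
\Delta Q\le\tfrac32\big((m^+)^2-m^2\big)-\eta_{ij}\zeta\le3m^+\zeta-\eta_{ij}\zeta .
$$

Either $\zeta=\delta$, or $m^+=2R_{ij}\ge\eta_{ij}$. Hence $\eta_{ij}(\delta-\zeta)\le m^+(\delta-\zeta)$, and

$$
\eta_{ij}\delta+\Delta Q\le3m^+\delta\le3m\delta+3\delta^2 .
$$

Summed over $j$, the right side is at most $\sigma\delta+3k_i\delta^2$. With (6), this shows that $f+\sum_eQ$ falls by at least $\frac{k_i}2\delta^2$. That decrease pays for the new sensor register, while the term of the retired sensor register leaves $V$. ∎

**Lemma 9 (The registers control the error).** *At all times,*

$$
\sum_i\|\nabla_if(x)\|\le5\sum_rk_rm_r\qquad\text{and}\qquad V\le8D\sum_rk_rm_r .
$$

*Proof.* Let $g$ and $\sigma$ be the values from the latest wake-up of $i$. Then $\|g\|\le\sigma+4k_i\delta_i$. No odometer of $i$ has decreased since, so $\sigma\le3\sum_jm_{ij}$. The current gradient differs from $g$ by at most $k_i\delta_i+\sum_j\eta_{ij}$. Therefore

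$$
\|\nabla_if(x)\|\le5k_i\delta_i+\sum_{j\in N_i}(3m_{ij}+\eta_{ij}).
$$

This also holds before the first wake-up, when $5k_i\delta_i\ge R_i$.

By Lemma 7, the two ends of a link contribute at most $3(\beta+\gamma)+\alpha+\beta+\gamma$ to the sum over $i$. This proves the first inequality. The second follows from the first, (2), (5) and $m_r\le2D$. ∎

**Lemma 10 (Generic quadratic growth).** *For almost every $d\in(0,\infty)^{\mathcal M}$, each bounded set admits a constant $\mu>0$ such that $f(x)-f^\star\ge\mu\operatorname{dist}(x,\mathcal X^\star)^2$ on that set.*

*Proof.* Call $d$ *regular* if some minimizer $x^\star$ has $\|u_e(x^\star)\|\ne d_e$ for every $e$. For nonempty $S\subset\mathcal M$, let $\mathcal N_S$ be the set of irregular $d$ having a minimizer $x$ with $\{e:\|u_e(x)\|\le d_e\}=S$. These sets cover the irregular vectors. They are semialgebraic, and hence measurable.

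Take $d\in\mathcal N_S$, with its minimizer $x$, and $s>0$. Replacing $d$ by $d+s\mathbf 1_S$ changes no gradient term at $x$. So $x$ is still a minimizer, and it shows that $d+s\mathbf 1_S$ is regular. Each line parallel to $\mathbf 1_S$ thus meets $\mathcal N_S$ at most once. By Fubini's theorem, almost every $d$ is regular.

Fix a regular $d$ and its minimizer $x^\star$. Put $u_e^\star=u_e(x^\star)$, $\lambda_e=\nabla\varphi_e(u_e^\star)$ and

$$
\psi_e(u)=\varphi_e(u)-\varphi_e(u_e^\star)-\langle\lambda_e,u-u_e^\star\rangle\ge0 .
$$

Since $\nabla f(x^\star)=0$, we have $f(x)-f^\star=\sum_e\psi_e(u_e(x))$. Let $Z_e$ be the zero set of $\psi_e$. We claim that on bounded sets $\psi_e$ dominates a positive multiple of $\operatorname{dist}(\cdot,Z_e)^2$.

If $\lambda_e=0$, then $Z_e$ is the ball of radius $d_e$ and $\psi_e=\frac12h_{R_e}(\operatorname{dist}(\cdot,Z_e))$, so the claim holds. By regularity, $u_e^\star$ is interior to this ball.

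Otherwise write $\lambda_e=\theta v$, with $\|v\|=1$ and $0<\theta\le R_e$. Let $H(\ell)=\frac12h_{R_e}((\ell-d_e)_+)-\theta\ell$. Then

$$
\psi_e(u)=\big(H(\|u\|)-\min H\big)+\theta\big(\|u\|-\langle v,u\rangle\big).
$$

The convex function $H$ is minimized on $J=\{d_e+\theta\}$ if $\theta<R_e$, and on $J=[d_e+R_e,\infty)$ if $\theta=R_e$. Its second derivative is $1$ just outside $J$. So on bounded sets the first term dominates a multiple of $\operatorname{dist}(\|u\|,J)^2$. For $u\ne0$, the second term equals $\theta\,\big\|u-\|u\|v\big\|^2/(2\|u\|)$. The claim follows, and $Z_e=Jv$ is a point or a ray.

Now $\mathcal X^\star=\bigcap_eX_e$, where $X_e=\{x:u_e(x)\in Z_e\}$. Moving a single sensor shows that $\operatorname{dist}(x,X_e)\le\operatorname{dist}(u_e(x),Z_e)$. Each $X_e$ is polyhedral or contains $x^\star$ in its interior.

We use the following result of [23]. Suppose that finitely many closed convex sets in a Euclidean space have a common point lying in the relative interior of each nonpolyhedral one. Then, on any bounded set, the distance to their intersection is at most a constant times the largest distance to one of them. Applying this to the sets $X_e$ completes the proof. ∎

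### C. Theorems

*Proof of Theorem 1.* Put $t_1=t_0+T$. By (5) and Lemma 8, it suffices to show that $V(t_1)\le C\Phi$.

Call a component *slow* if $R_c<k_cD\tau_c/T$, and *fast* otherwise. Use the same words for its registers. Let

$$
\Theta=\sum_{c\text{ fast}}k_c\tau_c,\qquad \Gamma=\sum_{c\text{ slow}}R_c ,
$$

so that $\Phi=D^2\Theta/T+D\Gamma$. If $V(t_1)\le96D\Gamma$ we are done, so assume the opposite.

The slow registers contribute at most $6\Gamma$ to $\sum_rk_rm_r$. For $s\in[t_0,t_1]$ we have $48D\Gamma\le V(s)/2$, so Lemma 9 gives

$$
V(s)\le16D\sum_{r\text{ fast}}k_rm_r(s). \tag{7}
$$

Let $\mathcal R_s$ be the set of fast registers alive at some time in $[s,t_1]$. For $r\in\mathcal R_s$, let $\bar m_r$ be its value at retirement or at $t_1$, whichever comes first. Let $T_r$ be the length of the part of its life inside the window.

Apply Lemma 8 to the registers retired in $(s,t_1]$, and (5) to those alive at $t_1$. This gives

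$$
\sum_{r\in\mathcal R_s}k_r\bar m_r^2\le2\big(V(s)-V(t_1)\big)+2V(t_1)=2V(s). \tag{8}
$$

A register lives for at most three refresh intervals of its component, and each such interval belongs to at most three registers. Hence

$$
\sum_{r\in\mathcal R_s}k_rT_r^2\le9\sum_{c\text{ fast}}k_c\sum_I|I|^2=18T\Theta. \tag{9}
$$

Let $U(s)=\int_s^{t_1}V$, which is positive for $s<t_1$. Integrating (7) gives $U(s)\le16D\sum_{r\in\mathcal R_s}k_r\bar m_rT_r$. By the Cauchy–Schwarz inequality, (8) and (9),

$$
U(s)^2\le\Lambda V(s),\qquad \Lambda=96^2D^2T\Theta .
$$

In particular $\Lambda>0$. Since $U'=-V$ except at finitely many points, $(1/U)'\ge1/\Lambda$ there. Integrating over the first half of the window yields $U(t_0+T/2)\le2\Lambda/T$. Monotonicity of $V$ gives $U(t_0+T/2)\ge TV(t_1)/2$. Therefore

$$
V(t_1)\le\frac{4\Lambda}{T^2}=192^2\,\frac{D^2\Theta}{T}\le C\Phi. \qquad ∎
$$

The remaining proofs use one observation.

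**(H)** *A link is refreshed in any interval that contains, in each direction, the sending of a message, its delivery, and a later wake-up of the receiver.*

Indeed, without a handshake the leader would be the same throughout the interval. Its message would then cause a handshake when the follower wakes up.

*Proof of Theorem 3.* The algorithm never reads the time, so a continuous increasing change of the time axis preserves its sequence of states. Relabel time so that the sweeps end at $1,\dots,\nu$. Every refresh interval in the window $[0,\nu]$ then has length at most $2$, and so $\tau_c\le1$. Since $\sum_ck_c\le3|\mathcal M|$, Theorem 1 gives the bound.

Under Assumption 2, (H) provides infinitely many consecutive sweeps, so $f(x(t))\to f^\star$. The estimates stay in the compact set $\Omega^n$, and all their limit points are minimizers. Hence $\operatorname{dist}(x(t),\mathcal X^\star)\to0$. ∎

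*Proof of Theorem 4.* Divide time into windows of length $T_\epsilon$. To bound the ages at a time $s$, read the wake-ups backward from $s$, stopping at the start of the window if it is reached. Stopping can only shorten the search.

Finding a wake-up of $i$ takes at most $1/P_i$ steps on average, which bounds the expected age of sensor $i$. Finding a wake-up of $j$, and before it a broadcast of $i$ that reached $j$, takes at most $1/P_j+1/(qP_i)$ steps on average. By (H), the age of link $i\sim j$ is at most the sum of these counts for the two directions. Its expectation is thus at most $\frac2q(1/P_i+1/P_j)$.

It follows that, in each window, $\sum_ck_c\tau_c$ is bounded by a random variable of mean at most $\frac3q\sum_ik_i/P_i$. This variable depends only on the wake-ups of that window and on their deliveries, so the variables of different windows are independent. By Markov's inequality, each is at most $\frac6q\sum_ik_i/P_i$ with probability at least $1/2$. In that event, Theorem 1 bounds the gap by $\epsilon$ from the end of the window onward. The tail bound follows, and summing it bounds the expectation. ∎

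*Proof of Theorem 5.* Apply Lemma 10 on $\Omega^n$. Convexity gives $f(x)-f^\star\le\|\nabla f(x)\|\operatorname{dist}(x,\mathcal X^\star)$, and hence $f(x)-f^\star\le\|\nabla f(x)\|^2/\mu$. By Lemma 9, the Cauchy–Schwarz inequality and (5),

$$
V\le C_2\sum_rk_rm_r^2
$$

for a constant $C_2\ge1$ that does not depend on the schedule.

Every register alive at a given time is retired within the next three sweeps, and its value does not decrease meanwhile. By Lemma 8, three sweeps multiply $V$ by at most $1-1/(2C_2)$. The initial value of $V$ is independent of the schedule. This proves the bound on the gap, and Lemma 10 gives the bound on the distance.

In the random model, cut time greedily into blocks, each containing a wake-up of every sensor and the pattern (H) for every link. The blocks are sweeps, and their lengths are identically distributed with finite mean. Accuracy $\epsilon$ requires $O(\log(1/\epsilon))$ of them. ∎

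## Appendix B: Proof of Theorem 6

*The network.* Take $n_1$ chains with $N$ links and $n_2$ chains with one link. In a chain with $L$ links, number the sensors $0,\dots,L$, and let link $l$ join sensors $l-1$ and $l$. Join the sensors numbered $0$ by a path, so that the network is connected.

Place two anchors $a^+$ and $a^-$ at distance $D$, and start all estimates at their midpoint. Only the sensors numbered $0$ measure ranges to the anchors. The two range vectors are the exact measurements obtained when all sensors are at $a^+$, and when all are at $a^-$. In both cases every link has range zero and $f^\star=0$.

*The schedule.* All sensors wake up with a small period $\theta$, at distinct phases. Messages are delivered before the next wake-up in the network, with one exception. In a chain with $L$ links, link $l$ delivers nothing during $[(l-1)/L,\,l/L]$, and the affected messages are lost.

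By (H), a link is refreshed in every interval of length $3\theta$ outside its outage. As $\theta\to0$, each link of a long chain has mean age at most $1/(2N^2)+o(1)$. The mean ages of the sensors and of the connecting links tend to zero. Therefore

$$
\Phi\le n_1\frac{D^2}{2N}+n_2RD+o(1). \tag{10}
$$

*Propagation of information.* Run the algorithm on both range vectors with the same random choices. We claim that, in each chain, sensors $l,\dots,L$ have identical states in the two runs up to time $l/L$.

For $l=1$, these sensors have the same data in both runs and receive nothing from sensor $0$ up to time $1/L$. Suppose the claim holds for some $l<L$. Sensors $l+1,\dots,L$ then agree in the two runs up to time $l/L$. Their only connection to the rest of the network is link $l+1$, which is silent from that time until $(l+1)/L$. This proves the claim.

In particular, sensor $L$ reports the same position $y$ at time $1$ in both runs.

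*The cost.* In the run where the sensors are at $a^\pm$, the chain connects $y$ to $a^\pm$ through $L+1$ measurements of range zero. The function $h_R$ is convex and nondecreasing on $[0,\infty)$. By the triangle inequality, the chain costs at least

$$
\frac{L+1}2\,h_R\Big(\frac{\|y-a^\pm\|}{L+1}\Big).
$$

Since $\|y-a^+\|+\|y-a^-\|\ge D$, the average of this quantity over the two runs is at least $\frac{L+1}2h_R\big(\frac{D}{2(L+1)}\big)$.

For $L=N\ge D/R\ge4$, this equals $D^2/(8(N+1))\ge D^2/(10N)$. For $L=1$, it equals $RD/2-R^2\ge RD/4$. Summing over the chains and taking expectations proves the first inequality of the theorem for one of the two range vectors. The second follows from (10) once $\theta$ is small enough. ∎

## References

[1] C. Soares and J. Gomes, "Dealing with bad apples: Robust range-based network localization via distributed relaxation methods," arXiv:1610.09020, 2016.

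[2] C. Soares and J. Gomes, "STRONG: Synchronous and asynchronous robust network localization, under non-Gaussian noise," *Signal Processing*, 2021; arXiv:2110.00594.

[3] S. Yousefi, X.-W. Chang, and B. Champagne, "Distributed cooperative localization in wireless sensor networks without NLOS identification," arXiv:1403.0503, 2014.

[4] C. Soares, J. Xavier, and J. Gomes, "Simple and fast convex relaxation method for cooperative localization in sensor networks using range measurements," *IEEE Trans. Signal Process.*, 2015.

[5] Y. Nesterov, "Efficiency of coordinate descent methods on huge-scale optimization problems," *SIAM J. Optim.*, 2012.

[6] O. Fercoq and P. Richtárik, "Accelerated, parallel, and proximal coordinate descent," *SIAM J. Optim.*, 2015.

[7] M. Even et al., "A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip," *NeurIPS*, 2021.

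[8] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, 1969.

[9] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice-Hall, 1989.

[10] P. Tseng, "On the rate of convergence of a partially asynchronous gradient projection algorithm," *SIAM J. Optim.*, 1991.

[11] M. Todescato, A. Carron, R. Carli, and L. Schenato, "Distributed localization from relative noisy measurements: A robust gradient based approach," *European Control Conference*, 2015.

[12] A. Pooley and M. Hale, "Technical report: Asynchronous distributed trajectory estimation of multi-robot systems," arXiv:2607.01106, 2026.

[13] T. Sun, R. Hannah, and W. Yin, "Asynchronous coordinate descent under more realistic assumptions," *NeurIPS*, 2017.

[14] X. Wu, S. Magnússon, H. R. Feyzmahdavian, and M. Johansson, "Delay-adaptive step-sizes for asynchronous learning," *ICML*, 2022.

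[15] M. Even, H. Hendrikx, and L. Massoulié, "Asynchronous speedup in decentralized optimization," arXiv:2106.03585.

[16] K. Mishchenko, F. Iutzeler, and J. Malick, "A distributed flexible delay-tolerant proximal gradient algorithm," *SIAM J. Optim.*, 2020.

[17] A. Cohen, A. Daniely, Y. Drori, T. Koren, and M. Schain, "Asynchronous stochastic optimization robust to arbitrary delays," *NeurIPS*, 2021.

[18] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, 1985.

[19] S. Adly and H. Attouch, "Finite convergence of proximal-gradient inertial algorithms combining dry friction with Hessian-driven damping," *SIAM J. Optim.*, 2020.

[20] K. A. Bartlett, R. A. Scantlebury, and P. T. Wilkinson, "A note on reliable full-duplex transmission over half-duplex links," *Commun. ACM*, 1969.

[21] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" *IEEE INFOCOM*, 2012.

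[22] D. Drusvyatskiy and A. S. Lewis, "Error bounds, quadratic growth, and linear convergence of proximal methods," *Math. Oper. Res.*, 2018.

[23] H. H. Bauschke, J. M. Borwein, and W. Li, "Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization," *Math. Program.*, 1999.

[24] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.
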